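\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\nx}{\operatorname{next}}

\title{\bf On the Existence of Nonconflicting Local Supervisors\\ in Modular Supervisory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a modular discrete-event system admits nonblocking and nonconflicting local supervisors whose joint behavior lies between a given regular language and a product of regular local specifications. Komenda, Masopust and van Schuppen settled the case of equal bounds, one coordinator and full observation. We allow different bounds and classify all architectures in which subsystems may have private observable events. The problem is decidable if and only if every shared event is observed by all its participants and any two groups of participants are nested or disjoint. For such an architecture of depth $d\ge 1$, it is $d$-EXPTIME-complete, and finite-state supervisors can be computed whenever any supervisors exist.
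\end{abstract}

\section{Introduction and motivation}
In the theory of Ramadge and Wonham~\cite{RW87}, a supervisor disables controllable events so that the plant stays within a specification and can always complete its task. If the plant is a synchronous product $G=G_1\|\cdots\|G_n$, it is natural to give each subsystem its own supervisor. Safety is then easy to enforce, provided that the specification is a product of local specifications. Nonblockingness is the difficult part, because supervisors that are nonblocking in isolation may block each other.

Komenda, Masopust and van Schuppen~\cite{KMS16} considered fully observed subsystems connected by one coordinator, whose alphabet contains all shared events. They assumed that the specification $K$ and its prefix closure $\overline K$ are conditionally decomposable. Their main theorem states that nonblocking and nonconflicting local supervisors can achieve exactly $K$ if and only if local supervisors can achieve exactly $\overline K$. The latter is tested by means of infimal controllable superlanguages.

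When the test fails, a smaller behavior has to be accepted. The method of~\cite{KMS16}, like those of~\cite{JDEDS,KMS15,KM17}, then computes local supervisors and removes their conflicts by an additional coordinator, which may need to observe further events. It does not tell whether the communication already available would have been enough. This leads to the following problem.

\begin{problem}\label{prob}
For $i=1,\dots,n$, let $G_i$ be a generator over $\Sigma_i$, let $\Sigma_{i,o}\subseteq\Sigma_i$ be the events observed by its supervisor, and let $K_i\subseteq L(G_i)$ be regular. Let $K=K_1\|\cdots\|K_n$, and let $A\subseteq K$ be regular. Decide whether there are local supervisors $S=(S_1,\dots,S_n)$ whose joint behavior $L(S/G)=L(S_1/G_1)\|\cdots\|L(S_n/G_n)$ satisfies
\begin{equation}\label{eq:sol}
  A\subseteq L(S/G) \qquad\text{and}\qquad L(S/G)=\overline{L(S/G)\cap K},
\end{equation}
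and construct them if they exist.
\end{problem}

Thus the closed loop must retain the required behavior $A$, and each of its words must have a continuation in the closed loop that belongs to $K$. The problem of~\cite{KMS16} is a special case with $A=K$. For $A=\emptyset$, we ask whether any safe and nonblocking local control exists. Supervisors are not assumed to have finite memory.

In this paper, we determine for which communication architectures Problem~\ref{prob} is decidable, and at what cost (Theorem~\ref{thm:main}). The decidable architectures are those of multilevel coordination: the groups of subsystems that share events form a forest under inclusion, and only private events may be unobservable. Each level costs exactly one exponential. This extends the decision procedure of~\cite{KMS16} to every regular lower bound $A$, to any number of levels, and to partial observation of private events, with no assumption on $\overline K$. A new method is needed, because the reduction to prefix closures fails for $A\ne K$ (Example~\ref{ex}).

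The closest general results on nonblocking control by several supervisors are negative. The decentralized problem is undecidable for two supervisors~\cite{Tri04,Thi05}, and Lin, Stefanescu and Su~\cite{LSS16} gave a sufficient condition on modular architectures for undecidability with a global specification. For a single partially observing supervisor, decidability is known~\cite{AVW03,YL06,YL16}. In games and in synchronous distributed synthesis, decidability typically rests on a linear ordering of the players by their information~\cite{PR79,PR90,FS05,BMB18}. Our supervisors are not ordered in this way, since each sees its own private events. Madhusudan and Thiagarajan~\cite{MT01} classified synchronous architectures with local specifications, where there is no joint nonblockingness requirement. Gastin, Lerman and Zeitoun~\cite{GLZ04} proved decidability for series-parallel alphabets, which are related to our forests, but their controllers exchange their whole causal past when they synchronize. To our knowledge, the classification below is new.

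Several ingredients are borrowed. Letting common information select a rule for the use of private information is the common information approach of stochastic control~\cite{NMT13}. Our reduction to local state feedback is an analogue of a result of Mahajan~\cite{Mah13}. Passing through nondeterministic supervisors goes back to Inan~\cite{Ina94}, see also~\cite{YL06}. The lower bounds adapt the technique of secret checks of Peterson and Reif~\cite{PR79}. The main new step is Lemma~\ref{lem:hide}, which eliminates the internal events of a group without any knowledge of the rest of the system.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:exist} states the main theorem and describes the algorithm, and Section~\ref{sec:lower} presents the lower bounds. Section~\ref{sec:comp} compares the results with~\cite{KMS16}. The proofs are in the appendix.

\section{Preliminaries and definitions}\label{sec:prel}
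A \emph{generator} is a deterministic finite automaton $G$ with a partial transition function. Its generated and marked languages are $L(G)$ and $L_m(G)$. The prefix closure of a language $L$ is $\overline L$. The natural projection to an alphabet $\Gamma$ is $P_\Gamma$, and $P_i$ abbreviates $P_{\Sigma_i}$. Alphabets may be empty. For $\Sigma=\bigcup_i\Sigma_i$, the \emph{synchronous product} of languages $L_i\subseteq\Sigma_i^*$ is $\|_iL_i=\{s\in\Sigma^*\mid P_i(s)\in L_i\text{ for all }i\}$. The languages are \emph{nonconflicting} if $\overline{\|_iL_i}=\|_i\overline{L_i}$. We use the elementary fact that words $x\in\Gamma_1^*$ and $y\in\Gamma_2^*$ with the same projection to $\Gamma_1\cap\Gamma_2$ are the projections of a common word over $\Gamma_1\cup\Gamma_2$.

Let $\Sigma_u\subseteq\Sigma$ be the set of uncontrollable events. A \emph{control pattern} of subsystem $i$ is a set $\gamma$ with $\Sigma_i\cap\Sigma_u\subseteq\gamma\subseteq\Sigma_i$. A \emph{local supervisor} $S_i$ maps $\Sigma_{i,o}^*$ to control patterns. The language $L(S_i/G_i)$ is the least language that contains $\eps$, and that contains $sa$ whenever it contains $s$, $sa\in L(G_i)$ and $a\in S_i(P_{\Sigma_{i,o}}(s))$. A supervisor \emph{has $m$ states} if it is computed by a Moore machine with $m$ states. Subsystem $i$ is \emph{fully observed} if $\Sigma_{i,o}=\Sigma_i$.

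A tuple $S$ satisfying~\eqref{eq:sol} is a \emph{solution}. In~\cite{KMS16}, each supervisor also chooses which of its closed-loop words are marked. The two formulations agree.

\begin{lemma}[Marking]\label{lem:mark}
A tuple $S$ is a solution if and only if there are nonconflicting languages $L_i$ with $\overline{L_i}=L(S_i/G_i)$, $i=1,\dots,n$, such that $A\subseteq\|_iL_i\subseteq K$.
\end{lemma}

\begin{definition}[Architecture]\label{def:arch}
The \emph{type} of an event $a$ is the pair $(B,O)$, where $B=\{i\mid a\in\Sigma_i\}$ and $O=\{i\mid a\in\Sigma_{i,o}\}$. The event is \emph{shared} if $|B|\ge2$, and \emph{private} otherwise. An \emph{architecture} is a set $\cA$ of pairs $(B,O)$, with $O\subseteq B\subseteq\{1,\dots,n\}$ and $B\neq\emptyset$, that contains $(\{i\},\{i\})$ for every $i$. The sets $B$ are its \emph{groups}. An instance of Problem~\ref{prob} is \emph{over $\cA$} if the types of all its events belong to $\cA$. The architecture is \emph{hierarchical} if
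\begin{itemize}
\item[(A1)] $O=B$ for every $(B,O)\in\cA$ with $|B|\ge2$, and
\item[(A2)] any two groups are disjoint or one contains the other.
\end{itemize}
Its \emph{depth} is $\max_i|\{(B,O)\in\cA\mid i\in B\}|-1$.
\end{definition}

For example, one coordinator with full observation gives depth one. Adding coordinators for disjoint subgroups gives depth two. Allowing unobservable private events in all subsystems increases the depth by one.

The \emph{size} $N$ of an instance is the total size of the generators for $G_i$, $K_i$ and $A$. Put $\exp_0(x)=x$ and $\exp_{d+1}(x)=2^{\exp_d(x)}$. A quantity is \emph{$d$-fold exponential} if it is at most $\exp_d(p(N))$ for a polynomial $p$. The class $d$-EXPTIME consists of the problems decidable in $d$-fold exponential time.

\section{Existence of a solution}\label{sec:exist}
In depth zero, the subsystems are independent and fully observed, and it suffices to compute the supremal controllable sublanguage of each $K_i$. The main theorem covers all other architectures.

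\begin{theorem}\label{thm:main}
Consider the instances of Problem~\ref{prob} over an architecture $\cA$.
\begin{itemize}
\item[(a)] If $\cA$ is hierarchical of depth $d\ge1$, then the existence of a solution is $d$-EXPTIME-complete. If a solution exists, then a solution with $d$-fold exponentially many states can be computed in $d$-fold exponential time. The number of exponentials in the bound on states is optimal.
\item[(b)] If $\cA$ is not hierarchical, then the existence of a solution is undecidable, and so is the existence of a finite-state solution.
\end{itemize}
The upper bounds hold even if only $d$ is fixed and $n$ and $\cA$ belong to the input. The lower bounds hold even for $A=\emptyset$.
\end{theorem}

The algorithm eliminates the groups one by one, starting from the smallest. The intermediate objects are nondeterministic plants with a general set of control commands.

\begin{definition}[Modules and networks]
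A \emph{module} $M=(Q,q_0,F,\Gamma,U,\Delta)$ has a finite set of states $Q$, an initial state $q_0$, marked states $F$, a \emph{visible alphabet} $\Gamma$, a finite nonempty set of \emph{commands} $U$, and transitions $\Delta\subseteq Q\times U\times(\Gamma\cup\{\eps\})\times Q$. A \emph{strategy} is a map $\sigma:\Gamma^*\to U$. The automaton $M^\sigma$ has states $\Gamma^*\times Q$, initial state $(\eps,q_0)$, marked states $\Gamma^*\times F$, and a transition $(v,q)\xrightarrow{a}(va,q')$ whenever $(q,\sigma(v),a,q')\in\Delta$.

A \emph{network} is a finite family of modules, and a \emph{profile} assigns a strategy to each of them. The automata $M^\sigma$ are composed by synchronizing on common visible events and interleaving all other transitions. The profile is \emph{winning} if, from every reachable state of the composition, a state with all coordinates marked is reachable. It \emph{has memory $m$} if each strategy is computed by a Moore machine with at most $m$ states.
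\end{definition}

For $E\subseteq Q$ and $\alpha\in U$, let $\cl_\alpha(E)$ be the set of states reachable from $E$ by zero or more $\eps$-transitions under the command $\alpha$. For $a\in\Gamma$, put
\[
 \nx(E,\alpha,a)=\{q'\mid (q,\alpha,a,q')\in\Delta\text{ for some }q\in\cl_\alpha(E)\}.
\]
The family $\cE$ of \emph{estimates} is the least family that contains $\{q_0\}$ and is closed under $\nx$. The \emph{weight} of $M$ is $W(M)=|Q|\,|U|\,|\cE|$. A strategy $\sigma$ defines estimates by $E_\sigma(\eps)=\{q_0\}$ and $E_\sigma(va)=\nx(E_\sigma(v),\sigma(v),a)$. By induction on $v$,
\begin{equation}\label{eq:est}
 (v,q)\text{ is reachable in }M^\sigma\quad\Longleftrightarrow\quad q\in\cl_{\sigma(v)}(E_\sigma(v)).
\end{equation}

\begin{lemma}[Translation]\label{lem:trans}
From an instance over a hierarchical architecture, one can construct in exponential time a network $M_1,\dots,M_n$ of modules of exponential weight that has a winning profile if and only if the instance has a solution. The visible alphabet $\Gamma_i$ of $M_i$ is the set of shared events of $\Sigma_i$ if subsystem $i$ is fully observed, and $\Sigma_{i,o}$ otherwise. A winning profile with memory $m$ yields a solution with $m\cdot N^{O(1)}$ states.
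\end{lemma}

Two operations simplify a network. The first combines modules that have the same information.

\begin{lemma}[Merging]\label{lem:merge}
Modules with the same visible alphabet can be replaced by one module with that alphabet, whose weight is at most the product of their weights. The new network has a winning profile if and only if the old one has. A winning profile of the new network with memory $m$ yields one of the old network with memory $m$.
\end{lemma}

The second operation removes the events that concern only one module.

\begin{lemma}[Hiding]\label{lem:hide}
Let $M$ be a module with visible alphabet $\Gamma$, and let $\Gamma'\subseteq\Gamma$. One can construct a module $M'$ with visible alphabet $\Gamma'$ and $W(M')\le2^{4W(M)}$ that has the following properties. Let $\cN$ be a network of at most $n$ modules of weight at most $W$. Suppose that $\cN$ contains $M$ and that no event of $\Gamma\setminus\Gamma'$ is visible in another module. Let $\cN'$ arise by replacing $M$ with $M'$.
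\begin{itemize}
\item[(i)] If $\cN$ has a winning profile, then so has $\cN'$.
\item[(ii)] From a winning profile of $\cN'$ with memory $m$, one can compute a winning profile of $\cN$ with memory $mW(2mW)^{2n}$, in time polynomial in this number and in the number of events.
\item[(iii)] If $\cN=\{M\}$ and $\Gamma'=\emptyset$, then in time polynomial in $W(M)$ and $|\Gamma|$ one can find a winning profile of $\cN'$, which is a single command, or determine that there is none.
\end{itemize}
\end{lemma}

A command of $M'$ lists the commands of $M$ that are allowed at each estimate, and $M'$ picks one of them nondeterministically. Such a list forgets the hidden history, so there are only finitely many lists. To prove (ii), we resolve the nondeterministic choices by one periodic sequence of commands. Simply enabling all allowed choices at once would not work: $M$ may represent several subsystems, and they must all make the same choice.

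\begin{algorithm}[Solving Problem~\ref{prob}]\label{alg}
Let $\cA$ be hierarchical. For a group $B$, let $\Gamma^B$ be the set of events whose group strictly contains $B$. Construct the network of Lemma~\ref{lem:trans}, and treat each maximal group separately as follows.
\begin{enumerate}
\item If subsystem $i$ is not fully observed, or if $\{i\}$ is a maximal group, apply hiding to $M_i$ with $\Gamma'=\Gamma^{\{i\}}$.
\item Take the groups $B$ with $|B|\ge2$ in order of increasing size. Merge the modules of the maximal groups strictly contained in $B$, and apply hiding with $\Gamma'=\Gamma^B$.
\item In the last hiding step, where $\Gamma'=\emptyset$, use Lemma~\ref{lem:hide}(iii) instead of constructing $M'$. If there is no winning command, report that there is no solution.
\item Otherwise, undo the steps by Lemmas~\ref{lem:hide}(ii) and~\ref{lem:merge}.
\end{enumerate}
If all maximal groups succeed, obtain the supervisors by Lemma~\ref{lem:trans}.
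\end{algorithm}

\begin{proposition}\label{prop:upper}
Algorithm~\ref{alg} is correct. For fixed $d\ge1$, its running time and the number of states of its supervisors are $d$-fold exponential on all hierarchical architectures of depth at most $d$.
\end{proposition}

\section{Lower bounds}\label{sec:lower}
We first show that no level of the hierarchy can be handled more cheaply.

\begin{proposition}\label{prop:hard}
Let $\cA$ be hierarchical of depth $d\ge1$. The existence of a solution is $d$-EXPTIME-hard for instances over $\cA$ with $A=\emptyset$. Moreover, there are $c>0$ and solvable such instances of arbitrarily large size $N$ in which every solution has a supervisor that needs at least $\exp_d(N^c)$ states.
\end{proposition}

If the architecture is not hierarchical, one subsystem can question two supervisors separately and compare their answers. This is enough to encode tilings.

\begin{proposition}\label{prop:undec}
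Let $\cA$ be an architecture that is not hierarchical. Among the instances over $\cA$ with $A=\emptyset$, no decidable set contains all instances with a finite-state solution and excludes all instances without a solution.
\end{proposition}

For example, the problem is undecidable for three fully observed subsystems connected in a line. It is also undecidable for two subsystems with shared events that one of the supervisors does not observe. Propositions~\ref{prop:upper}--\ref{prop:undec} together prove Theorem~\ref{thm:main}.

\section{Comparison with the coordination control framework}\label{sec:comp}
In~\cite{KMS16}, a coordinator $G_k$ has an alphabet $\Sigma_k$ containing all shared events, and supervisor $i$ controls and fully observes $G_i\|G_k$. A language $K$ is \emph{conditionally decomposable} if $K=\|_iP_{\Sigma_i\cup\Sigma_k}(K)$. Take the plants $G_i\|G_k$ as subsystems and put $K_i=P_{\Sigma_i\cup\Sigma_k}(K)$. Every event is then private or common to all subsystems, so the architecture is hierarchical of depth one. Theorem~\ref{thm:main} and Lemma~\ref{lem:mark} give the following.

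\begin{corollary}\label{cor}
Let $G_k$ be any coordinator over $\Sigma_k$, let $K\subseteq L_m(G_1\|\cdots\|G_n\|G_k)$ be regular and conditionally decomposable, and let $A\subseteq K$ be regular. It is decidable whether there are nonblocking and nonconflicting supervisors with
\[
 A\subseteq \big\|_{i=1}^n L_m(S_i/[G_i\|G_k])\subseteq K .
\]
If there are, finite-state ones can be computed. The time is exponential in the total size of the generators for $G_i\|G_k$, $K_i$ and $A$.
\end{corollary}

If only a global generator for $K$ is given, computing the generators for $K_i$ may cost one more exponential.

The case $A=K$ of~\cite{KMS16} is special for a simple reason. There,~\eqref{eq:sol} says $L(S/G)=\overline K$, a condition that depends only on $\overline K$. As in~\cite{RW92}, it then suffices to test the least permissive supervisors that retain $\overline K$. The next example satisfies all assumptions of~\cite{KMS16} and shows what changes for $A\neq K$.

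\begin{example}\label{ex}
Let $\Sigma_k=\{a,b,e\}$ be the shared events, and let $K_i=\{f_ia,\,g_ib,\,f_ie,\,g_ie\}$ for $i=1,2$. Let $G_1$ and $G_2$ be trim generators with $L_m(G_1)=K_1\cup\{f_1eu,\,g_1eu\}$ and $L_m(G_2)=K_2$. Only $u$ is uncontrollable. The coordinator of~\cite{KMS16} does not restrict either subsystem, and both $K=K_1\|K_2$ and $\overline K$ are conditionally decomposable.

No solution lets $e$ occur, because $u$ could follow. Hence $K$ cannot be achieved exactly. The local supremal controllable sublanguages are $\{f_1a,g_1b\}$ and $K_2$, and they conflict after $f_1g_2$. The algorithm of~\cite{KMS16} therefore introduces a second coordinator, which observes private events. This communication is not needed for $A=\emptyset$: disabling $e$, $g_1$ and $g_2$ is a solution. So is disabling $e$, $f_1$ and $f_2$.

Now let $A=\{f_1f_2a,\,g_1g_2b\}$. Supervisors that retain $A$ also permit $f_1g_2$, which can only be continued by $e$. Thus there is no solution. If $A$ and $K_i$ are replaced by their prefix closures, however, disabling $e$ is a solution.
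\end{example}

\section{Conclusion and further discussion}
For products of regular local specifications, the hierarchical architectures are exactly those on which the existence of nonconflicting local supervisors is decidable. On them, finite memory suffices, and the depth determines the complexity. Multilevel coordination was proposed to keep coordinator alphabets small~\cite{KMS15}. Theorem~\ref{thm:main} shows that its tree structure also marks the limit of complete synthesis algorithms for Problem~\ref{prob}.

Two limitations should be noted. First, the computed supervisors retain the prescribed language $A$, but we do not claim that they are maximally permissive. Example~\ref{ex} shows that a greatest solution need not exist. Second, Definition~\ref{def:arch} always allows private observable events and does not restrict which events are controllable. The lower bounds use uncontrollable shared events. They therefore do not settle the case where all shared events are controllable, although Algorithm~\ref{alg} applies to it on hierarchical architectures.

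\appendix
\section*{Appendix}
This appendix contains the proofs of Lemmas~\ref{lem:mark}--\ref{lem:hide} and Propositions~\ref{prop:upper}--\ref{prop:undec}.

\subsection*{Proof of Lemma~\ref{lem:mark}}
(If) We have $L(S/G)=\|_i\overline{L_i}=\overline{\|_iL_i}$ and $A\subseteq\|_iL_i\subseteq L(S/G)\cap K$. This gives~\eqref{eq:sol}.

(Only if) We use the marking from the proof of Theorem~1 in~\cite{KMS16}. Put $L=L(S/G)\cap K$ and
\[
 L_i=P_i(L)\cup\big(L(S_i/G_i)\setminus P_i(\overline L)\big).
\]
Then $\overline{L_i}=L(S_i/G_i)$ and $L\subseteq\|_iL_i$. If $s\in\|_iL_i$, then $s\in L(S/G)=\overline L$. Hence $P_i(s)\in L_i\cap P_i(\overline L)=P_i(L)\subseteq K_i$ for all $i$, and $s\in L$. Thus $\|_iL_i=L$, which lies between $A$ and $K$ and has prefix closure $\|_i\overline{L_i}$. \qed

\subsection*{Proof of Lemma~\ref{lem:trans}}
\emph{Construction.}
Let $H_i$ be a generator with $L(H_i)=L(G_i)$ and $L_m(H_i)=K_i$, obtained by a product construction. Denote its states by $Q_i$, its transition function by $\delta_i$, and the state reached by a word $s$ by $\delta_i(s)$. Take a complete deterministic automaton for $\overline A$ with states $Q_A$, transition function $f$, initial state $r_0$, and a single rejecting state $\bot$, which is a sink. Thus $f(r_0,t)\ne\bot$ if and only if $t\in\overline A$.

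The module $M_i$ has states $(Q_i\times Q_A)\cup\{\dagger\}$ and initial state $(\delta_i(\eps),r_0)$. A state $(q,r)$ is marked if $q$ is marked in $H_i$. The state $\dagger$ is unmarked and has no outgoing transitions. The commands are maps $\alpha$ from $Q_i$ to control patterns: all such maps if subsystem $i$ is fully observed, and the constant ones otherwise. The transitions under $\alpha$ are
\begin{itemize}
\item[(T1)] $(q,r)\xrightarrow{P_{\Gamma_i}(a)}(\delta_i(q,a),f(r,a))$ if $a\in\alpha(q)$ and $\delta_i(q,a)$ is defined;
\item[(T2)] $(q,r)\xrightarrow{\eps}(q,f(r,b))$ for $b\in\Sigma\setminus\Sigma_i$;
\item[(T3)] $(q,r)\xrightarrow{\eps}\dagger$ if $f(r,a)\ne\bot$ for some $a\in\Sigma_i\setminus\alpha(q)$.
\end{itemize}
There are polynomially many states and exponentially many commands, so the weight is exponential.

A strategy $\sigma_i$ \emph{induces} the supervisor that enables the pattern $\sigma_i(P_{\Gamma_i}(s))(\delta_i(s))$ after $s\in L(G_i)$. In both cases this pattern depends only on the observation of $s$. If $\sigma_i$ has memory $m$, the supervisor has at most $m(|Q_i|+1)$ states.

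\smallskip\noindent
\emph{A profile is winning if and only if the induced tuple $S$ is a solution.}
By (A1), $\Gamma_i\cap\Gamma_j=\Sigma_i\cap\Sigma_j$ for $i\ne j$. The $Q_A$-coordinate never prevents a transition (T1). Hence the event sequences executed by transitions (T1), along paths of the network without (T3), are exactly the words of $L(S/G)$. Such a path ends in a marked state if and only if its word belongs to $K$. It remains to show that some module can reach $\dagger$ in the network if and only if $A\not\subseteq L(S/G)$.

Suppose that $M_i$ takes (T3) because of an event $a$. The events of its earlier transitions (T1) and (T2) form a word $t$ with $ta\in\overline A$, and $S_i$ disables $a$ after $P_i(t)$. Thus $ta\notin L(S/G)$, and $A\not\subseteq L(S/G)$. Conversely, let $ta$ be a shortest word in $\overline A\setminus L(S/G)$. Since $ta\in L(G)$, some $S_i$ disables $a\in\Sigma_i$ after $P_i(t)$. The network can execute $t$ while $M_i$ follows the events outside $\Sigma_i$ by (T2). Then (T3) is enabled.

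\smallskip\noindent
\emph{If there is a solution, then there is an induced solution.}
Let $S$ be a solution. If subsystem $i$ is not fully observed, $S_i$ is already induced by a strategy. Let subsystem $i$ be fully observed. Define
\[
 \sigma_i(w)(q)=(\Sigma_i\cap\Sigma_u)\cup\bigcup\{S_i(s)\mid s\in L(S_i/G_i),\ P_{\Gamma_i}(s)=w,\ \delta_i(s)=q\}.
\]
Let $S_i'$ be the induced supervisor, and let $S'$ be $S$ with $S_i$ replaced by $S_i'$. Call two words of $L(G_i)$ \emph{twins} if they have the same projection to $\Gamma_i$ and reach the same state of $H_i$. We need two facts.

First, if $s\in L(S_i/G_i)$ and $s'\in L(S_i'/G_i)$ are twins and $sx\in L(S_i/G_i)$, then $s'x\in L(S_i'/G_i)$. This follows by induction on $x$, because $S_i(s)\subseteq S_i'(s')$. In particular, $L(S_i/G_i)\subseteq L(S_i'/G_i)$, so $A\subseteq L(S'/G)$.

Second, every word of $L(S_i'/G_i)$ has a twin in $L(S_i/G_i)$. Indeed, suppose that $s'$ has such a twin and $s'a\in L(S_i'/G_i)$. Then $a\in S_i(s)$ for some twin $s\in L(S_i/G_i)$ of $s'$, and $sa$ is a twin of $s'a$.

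Now let $t'\in L(S'/G)$, and let $s\in L(S_i/G_i)$ be a twin of $P_i(t')$. Twins agree on shared events, so there is a word $t$ with $P_i(t)=s$ and $P_j(t)=P_j(t')$ for $j\ne i$. Then $t\in L(S/G)$, and $tx\in L(S/G)\cap K$ for some $x$. By the first fact, $t'x\in L(S'/G)$. The projections of $t'x$ and $tx$ reach the same state in every $H_j$, so $t'x\in K$. Hence $S'$ is a solution. We repeat the replacement for every fully observed subsystem. \qed

\subsection*{Proof of Lemma~\ref{lem:merge}}
Take tuples of states as states and tuples of commands as commands. Visible transitions are taken jointly, $\eps$-transitions are interleaved, and a tuple is marked if all its entries are. The original modules always have the same visible history. Hence a strategy of the product is just a tuple of strategies of the factors, and the two networks have the same reachable behavior. Each factor can use a copy of the Moore machine of the product. Finally, $\cl$ and $\nx$ act coordinatewise on product sets. So every estimate of the product is a product of estimates, which gives the bound on the weight. \qed

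\subsection*{Proof of Lemma~\ref{lem:hide}}
\emph{Construction.}
Let $M=(Q,q_0,F,\Gamma,U,\Delta)$ have estimates $\cE$, and write $P=P_{\Gamma'}$. The module $M'$ has \emph{choice states} $(q,E)\in Q\times\cE$ and \emph{committed states} $(q,E,\alpha)\in Q\times\cE\times U$. The initial state is $(q_0,\{q_0\})$. The marked states are the committed states with $q\in F$. The commands are the sets $\mu\subseteq\cE\times U$, and the transitions under $\mu$ are
\begin{itemize}
\item[(M1)] $(q,E)\xrightarrow{\eps}(q,E,\alpha)$ if $(E,\alpha)\in\mu$;
\item[(M2)] $(q,E,\alpha)\xrightarrow{\eps}(q',E,\alpha)$ if $(q,\alpha,\eps,q')\in\Delta$;
\item[(M3)] $(q,E,\alpha)\xrightarrow{P(a)}(q',\nx(E,\alpha,a))$ if $a\in\Gamma$ and $(q,\alpha,a,q')\in\Delta$.
\end{itemize}
There are at most $2W(M)$ states, $2^{W(M)}$ commands and $2^{2W(M)}$ estimates. Thus $W(M')\le2^{4W(M)}$.

\smallskip\noindent
\emph{Proof of (i).}
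Let $\sigma$ be the strategy of $M$ in a winning profile. Keep the other strategies, and put
\[
 \sigma'(w)=\{(E_\sigma(v),\sigma(v))\mid v\in\Gamma^*,\ P(v)=w\}.
\]
We claim that for every reachable state $(w,z)$ of $(M')^{\sigma'}$ there is a \emph{witness} $v\in\Gamma^*$, with $P(v)=w$, such that either
\[
 z=(q,E_\sigma(v))\text{ and }q\in E_\sigma(v),\qquad\text{or}\qquad
 z=(q,E_\sigma(v),\sigma(v))\text{ and }q\in\cl_{\sigma(v)}(E_\sigma(v)).
\]
Initially, the witness is $\eps$. A transition (M2) keeps the witness, and (M3) changes it from $v$ to $va$. If (M1) selects $\alpha$, then by the definition of $\sigma'$ there is $\tilde v$ with $P(\tilde v)=w$, $E_\sigma(\tilde v)=E_\sigma(v)$ and $\sigma(\tilde v)=\alpha$. This $\tilde v$ is the new witness, and the claim follows.

Consider a reachable state of $\cN'$. Let $v$ be a witness for its $M'$-coordinate, and let $y$ be the tuple of its other coordinates. After one transition (M1), if necessary, $M'$ is in a state $(q,E_\sigma(v),\sigma(v))$. By~\eqref{eq:est}, $(v,q)$ is reachable in $M^\sigma$. The composition of the other modules reaches $y$ by a visible word $t$ that agrees with $P(v)$ on common events. No event of $\Gamma\setminus\Gamma'$ is visible in those modules, so $t$ also agrees with $v$ on common events. Interleaving the two paths shows that $((v,q),y)$ is reachable in $\cN$.

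Take a path of $\cN$ from this state to a marked state. The network $\cN'$ can copy it using (M2) and (M3). Whenever the history of $M$ grows to a word $v'$, it inserts the transition (M1) that selects $\sigma(v')$. This transition is allowed by $\sigma'(P(v'))$. The copy ends in a marked state, so the new profile is winning.

\smallskip\noindent
\emph{Proof of (ii).}
Let $\sigma'$ be the strategy of $M'$ in a winning profile with memory $m$. In the composition, replace the histories by the states of the Moore machines, and let $\cZ$ be the reachable part. It has $Z\le(2mW)^n$ states, and a marked state is reachable from each of them.

Define $\rho(\mu,E,\alpha)\in U$ as follows. It equals $\alpha$ if $(E,\alpha)\in\mu$ or if $\mu$ has no pair with first coordinate $E$. Otherwise it is the first $\beta$, in a fixed order, with $(E,\beta)\in\mu$. We regard $\cZ$ as an automaton reading words over $U$. A transition (M1) from $(q,E)$ to $(q,E,\beta)$ under the command $\mu$ may read any letter $\alpha$ with $\rho(\mu,E,\alpha)=\beta$; in particular, it may read $\beta$. All other transitions read nothing. A state that can read some letter can then read every letter. Consequently:
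\begin{itemize}
\item[$(*)$] For every state $z$ of $\cZ$ and every $x\in U^*$, some path from $z$ either reads exactly $x$, or reads a prefix of $x$ and ends in a marked state.
\end{itemize}
Indeed, for $x\ne\eps$, follow a path from $z$ to a marked state. If it meets a transition (M1), read the first letter of $x$ at that point instead, and continue by induction.

Next we construct a nonempty word $\pi\in U^*$ with $|\pi|\le Z^2$ such that:
\begin{itemize}
\item[$(**)$] From every state of $\cZ$, some path reads a prefix of $\pi$ and ends in a marked state.
\end{itemize}
The construction resembles that of a synchronizing word. Start with the empty word and treat the states $z$ one at a time. Apply $(*)$ to $z$ and the current word. If the path ends in a marked state, do nothing. Otherwise it has read the whole word. In that case, prolong it by a shortest path to a marked state, and append to the word the fewer than $Z$ letters read on the way. Appending letters does not affect the states already treated. Finally, append one arbitrary letter.

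Write $\pi=\pi_0\cdots\pi_{\ell-1}$, and define a strategy of $M$ by
\[
 \sigma(v)=\rho\big(\sigma'(P(v)),\,E_\sigma(v),\,\pi_{|v|\bmod\ell}\big).
\]
This recursion is well founded, since $E_\sigma(v)$ depends only on the values of $\sigma$ at proper prefixes of $v$. A Moore machine for $\sigma$ stores the state of $\sigma'$, the estimate, and $|v|\bmod\ell$. It has at most $mWZ^2$ states. The other strategies are unchanged.

Call a path from the initial state of $\cZ$ \emph{periodic} if it reads a prefix of $\pi\pi\pi\cdots$. On such a path, let $v$ be the sequence of events $a\in\Gamma$ used so far in transitions (M3). Transitions (M1) and (M3) alternate, and the current command of $M'$ is $\sigma'(P(v))$. By induction, $M'$ is in a state $(q,E_\sigma(v))$ or $(q,E_\sigma(v),\sigma(v))$. Hence deleting the transitions (M1) from a periodic path gives a path of $\cN$ under the new profile. Conversely, every path of $\cN$ from its initial state arises in this way. To see this, insert a transition (M1) at the start and after every visible event of $M$. The insertion is possible because a reachable choice state is unmarked and can be left only by (M1), and the command of $M'$ cannot change while $M'$ stays there. So some transition (M1) is enabled, and every letter can be read.

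Now take any path of $\cN$ from the initial state, and a corresponding periodic path. By $(*)$, we can prolong the latter until it reaches a marked state or has read a power of $\pi$. In the second case, $(**)$ prolongs it further to a marked state. The result is periodic, so it yields a continuation of the given path of $\cN$ to a marked state. Thus the profile is winning. All steps are graph searches in $\cZ$, which gives the time bound.

\smallskip\noindent
\emph{Proof of (iii).}
A strategy of $M'$ is now a single command $\mu$. Call a pair $(E,\alpha)\in\mu$ \emph{good for $\mu$} if
\begin{enumerate}
\item every nonempty set $\nx(E,\alpha,a)$, $a\in\Gamma$, is the first coordinate of a pair in $\mu$, and
\item for every $q\in\cl_\alpha(E)$, a marked state is reachable from $(q,E,\alpha)$ under $\mu$.
\end{enumerate}
Both conditions are preserved when $\mu$ grows. Start from $\cE\times U$ and repeatedly delete pairs that are not good. This gives, in polynomial time, the largest set $\mu^*$ all of whose pairs are good for it. We show that a winning command exists if and only if $\mu^*$ has a pair with first coordinate $\{q_0\}$, and that $\mu^*$ is then winning.

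Suppose that $\mu^*$ has such a pair. By induction and condition~1, every choice state $(q,E)$ reachable under $\mu^*$ has $q\in E$ and an enabled transition (M1). Likewise, every reachable committed state $(q,E,\alpha)$ has $(E,\alpha)\in\mu^*$ and $q\in\cl_\alpha(E)$. By condition~2, $\mu^*$ is winning.

Conversely, let $\mu$ be winning. Induction on the length of a path shows the following for reachability under $\mu$. If $(q,E)$ is reachable, then so is $(q',E)$ for every $q'\in E$. If $(q,E,\alpha)$ is reachable, then so is $(q',E,\alpha)$ for every $q'\in\cl_\alpha(E)$. Let $\mu_0$ consist of the pairs $(E,\alpha)$ that occur in reachable committed states. Paths from reachable states use only pairs of $\mu_0$, and every reachable choice state has an enabled transition (M1). Hence all pairs of $\mu_0$ are good for $\mu_0$, and one of them has first coordinate $\{q_0\}$. Since $\mu_0\subseteq\mu^*$, the proof is complete. \qed

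\subsection*{Proof of Proposition~\ref{prop:upper}}
By (A2), the maximal groups are disjoint, and modules from different maximal groups have no common visible events. A profile is therefore winning if and only if its restriction to each maximal group is winning. So we may assume that there is only one maximal group.

After Step~1, the module of each singleton $\{i\}$ has visible alphabet $\Gamma^{\{i\}}$. Let $|B|\ge2$. The maximal groups $C\subsetneq B$ partition $B$. By (A2), they all have the same set $\Gamma^C$, namely the events whose group contains $B$. Thus their modules can be merged. The events then hidden have group exactly $B$, so they are visible in no other module. Hence all steps satisfy the hypotheses of the lemmas.

If the instance has a solution, then Lemmas~\ref{lem:trans}, \ref{lem:merge} and~\ref{lem:hide}(i) show that the last network has a winning command. If the last network has a winning command, it is a profile with memory one, and Step~4 turns it into a finite-state solution. This proves correctness.

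Each subsystem takes part in at most $d$ hiding steps. The initial weights are exponential. Merging raises a bound on the weights to a power of at most $n\le N$, and hiding changes a weight $W$ to at most $2^{4W}$. Since the last $M'$ is not constructed, all constructed modules have weight at most some $d$-fold exponential $W$. Steps~1--3 take time polynomial in $W$ and $N$.

In Step~4, undoing one hiding step raises the quantity $2mW$ to a power of at most $2n+2$. With $h$ hiding steps in total, the final memory is at most $(2W)^{(2n+2)^h}$. If $d=1$, then $h=1$, and this number is exponential. In general, $h\le2n$, because a family of nonempty sets satisfying (A2) has fewer than $2n$ members. So for $d\ge2$ the number is $d$-fold exponential. The same bounds apply to the time. \qed

\subsection*{Proof of Proposition~\ref{prop:hard}}
We use team games in the style of~\cite{PR79}. Since we need a safety objective, we prove the required hardness directly.

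A \emph{game} with players $1,\dots,k$ has a finite set of \emph{queries}. Each query $y$ has an addressee $j(y)\in\{1,\dots,k\}$ and a finite nonempty set $X_y$ of answers. There is a finite set of configurations, one of which is initial. In a configuration $\kappa$, Nature selects a query $y$ from a set $Y(\kappa)$, the addressee selects $x\in X_y$, and the game moves to a configuration $\kappa\cdot(y,x)$. Some configurations are \emph{losing}, and these have $Y(\kappa)=\emptyset$. A \emph{play} is a finite sequence of pairs $(y,x)$ generated in this way.

The \emph{view} of player $j$ is the subsequence of pairs with $j(y)\le j$. A strategy of a player selects an answer from the view and the current query. The team \emph{wins} if it has strategies such that no play consistent with them reaches a losing configuration. A player is \emph{silent} if each query addressed to it has only one answer.

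\begin{lemma}\label{lem:enc}
Let $\cA$ be hierarchical of depth $d\ge1$. From a game with $d+1$ players, the last of them silent, one can construct in polynomial time an instance over $\cA$ with $A=\emptyset$ that has a solution if and only if the team wins.
\end{lemma}

\begin{proof}
Choose a subsystem $r$ that belongs to the groups of $d+1$ types. By (A1) and (A2), these types can be listed as $\theta_j=(B_j,O_j)$, $j=1,\dots,d+1$, with $O_1\supsetneq\cdots\supsetneq O_{d+1}$. For $j\le d$, choose $p_j\in O_j\setminus O_{j+1}$. The subsystems $p_j$ are distinct, and $p_j$ observes the events of type $\theta_{j'}$ exactly for $j'\le j$.

For each query $y$ with $j=j(y)$, introduce uncontrollable events $y$ and $a_{y,x}$, $x\in X_y$, of type $\theta_j$. If $j\le d$, also introduce controllable events $c_{y,x}$ of type $(\{p_j\},\{p_j\})$. Let $R$ be the generator with transitions
\[
 \kappa\xrightarrow{y}(\kappa,y)\xrightarrow{a_{y,x}}\kappa\cdot(y,x)\qquad(y\in Y(\kappa),\ x\in X_y),
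\]
which starts in the initial configuration and marks the configurations that are not losing. For $j\le d$, let $D_j$ be a trim generator for $\{y\,c_{y,x}\,a_{y,x}\mid j(y)=j,\ x\in X_y\}^*$. Assign $R$ to subsystem $r$ and $D_j$ to subsystem $p_j$. Let $G_i$ be the synchronous product of the generators assigned to $i$, with self-loops for the other events of $\Sigma_i$. An empty product is a single marked state. Put $K_i=L_m(G_i)$.

Encode a pair $(y,x)$ by $y\,c_{y,x}\,a_{y,x}$, omitting $c_{y,x}$ if $j(y)=d+1$. Then $L(G)$ consists of the prefixes of encoded plays, and $K$ consists of the encoded plays that do not end in a losing configuration. For $j\le d$, the observation of an encoded play by the supervisor of $p_j$ and the view of player $j$ determine each other.

Given winning strategies, let the supervisor of $p_j$ enable, after each query $y$ to player $j$, exactly the event $c_{y,x}$ for the prescribed answer $x$. The closed loop then consists of the prefixes of encoded consistent plays, and all these encoded plays belong to $K$. This is a solution.

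Given a solution $S$, let player $j\le d$ answer $y$ by the first $x$, in a fixed order, such that $S_{p_j}$ enables $c_{y,x}$ at the corresponding observation. If there is none, the answer is arbitrary. By induction, every consistent play has its encoding in $L(S/G)$. Indeed, $y$ and $a_{y,x}$ are uncontrollable, and~\eqref{eq:sol} forces some $c_{y,x}$ to be enabled after $y$ when $j(y)\le d$. An encoded play that ends in a losing configuration has no continuation in $K$. Hence the strategies win.
\end{proof}

A \emph{referee} $\cR$ is a one-tape Turing machine that describes a game. Its control state determines the set of possible queries and whether the configuration is losing. Its step is determined by the control state, the scanned symbol, the pair $(y,x)$, and whether the head is at either end of the tape. It never leaves the tape. For $s\ge2$, let $\cR[s]$ be the game played on an initially blank tape of $s$ cells.

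\begin{lemma}\label{lem:compress}
From a referee $\cR$ with $k$ players, one can construct in polynomial time a referee $\cR'$ with four tape symbols and $k+1$ players, the last of them silent, such that for every $\ell\ge2$ the team wins $\cR[2^\ell]$ if and only if it wins $\cR'[\ell]$.
\end{lemma}

\begin{proof}
The tape of $\cR'$ holds two $\ell$-bit numbers: the head position $h$ of $\cR$ and an address $z$. Its finite control holds the control state of $\cR$ and one tape symbol $b$ of $\cR$, initially blank. First, Nature selects $z$ bit by bit, through two queries addressed to player $k+1$. All later bookkeeping steps use one fixed query to player $k+1$, so the other players do not see them.

A step of $\cR$ is simulated as follows. If the simulated control state is losing, $\cR'$ enters a losing state. Otherwise it asks player $k$ a new query \textsf{read}, whose answers are the tape symbols of $\cR$. If $h=z$ and the answer differs from $b$, it enters a losing state. Otherwise it offers the original queries of the simulated control state. It then performs the step of $\cR$, treating the answer to \textsf{read} as the scanned symbol. If $h=z$, it stores the written symbol in $b$. Finally, it updates $h$.

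Player $k$ sees the whole simulated play, and therefore knows the true scanned symbol. If the team wins $\cR[2^\ell]$, it wins $\cR'[\ell]$ by using the same strategies and answering \textsf{read} truthfully.

Conversely, fix winning strategies for $\cR'[\ell]$. Suppose that a consistent play contains a false answer to \textsf{read}, and let $h$ be the head position at the first one. Let Nature select $z=h$ instead, and then repeat its choices among the original queries. The earlier answers are true, so no earlier test fails. The views of players $1,\dots,k$ are therefore unchanged up to the false answer. That answer is given again and leads to a losing state, a contradiction.

Thus all answers to \textsf{read} in consistent plays are true. In $\cR[2^\ell]$, let the players $j<k$ keep their strategies. Let player $k$ apply its strategy after inserting the true \textsf{read} pairs into its view. Every consistent play is then simulated by a consistent play of $\cR'[\ell]$, so it does not reach a losing configuration.
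\end{proof}

\noindent\emph{Hardness.}
For $s(N)\ge\log N$, alternating space $s(N)$ equals deterministic time $2^{O(s(N))}$~\cite{CKS81}. Hence every language in $d$-EXPTIME is accepted by an alternating one-tape machine that uses at most $\exp_{d-1}(|w|^e)$ cells, for a constant $e$ and all sufficiently long inputs $w$. We may assume that it branches in two ways and halts on every branch.

Let $\cR_0$ be the one-player referee that writes $w$ and simulates this machine. A universal choice is a choice between two queries, an existential choice is a choice between two answers, and the rejecting states are losing. For $\ell=\lceil e\log_2|w|\rceil$, the team wins $\cR_0[\exp_d(\ell)]$ if and only if $w$ is accepted. Apply Lemma~\ref{lem:compress} $d$ times to obtain $\cR_1,\dots,\cR_d$. The game $\cR_d[\ell]$ has $d+1$ players, the last of them silent, and polynomially many configurations. Lemma~\ref{lem:enc} completes the reduction.

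\smallskip\noindent\emph{Number of states.}
Now let $\cR_0$ be a fixed one-player referee without losing states. On a tape of $s$ cells, it writes bits selected by Nature into the first $s-1$ cells, and then walks back using one fixed query. Let $s=\exp_d(\ell)$. The instance obtained from $\cR_d[\ell]$ is solvable and has size $N=2^{\Theta(\ell)}$.

Take any solution, and the strategy of player~1 extracted from $S_{p_1}$ in Lemma~\ref{lem:enc}. The proof of Lemma~\ref{lem:compress} leaves this strategy unchanged when passing from $\cR_d$ down to $\cR_1$. It also shows that the strategy answers the \textsf{read} queries of $\cR_1$ truthfully. On the way back, player~1 receives a fixed sequence of queries, so its answers are determined by the state of $S_{p_1}$ at the turning point. These answers reproduce the $s-1$ bits. Hence $S_{p_1}$ has at least $2^{s-1}=\exp_d(2^\ell)/2$ states. This is at least $\exp_d(N^c)$ for a suitable $c>0$ and all large $\ell$. \qed

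\subsection*{Proof of Proposition~\ref{prop:undec}}
A \emph{domino system} is a finite nonempty set $T$ with relations $C_{10},C_{01}\subseteq T\times T$. A \emph{tiling} is a map $\tau:\mathbb N^2\to T$ with $(\tau(x,y),\tau(x+1,y))\in C_{10}$ and $(\tau(x,y),\tau(x,y+1))\in C_{01}$ for all $x,y$. It is \emph{periodic} if it is periodic in both coordinates. By the theorem of Gurevich and Koryakov~\cite{GK72}, no decidable set contains all domino systems with a periodic tiling and excludes all those without a tiling. Let $C_{00}$ be the equality relation on $T$.

Since $\cA$ is not hierarchical, it has types $\theta_1=(B_1,O_1)$ and $\theta_2=(B_2,O_2)$ and subsystems
\[
 r\in B_1\cap B_2,\qquad p_1\in B_1\setminus O_2,\qquad p_2\in B_2\setminus O_1,\qquad p_1\ne p_2 .
\]
Indeed, if (A1) fails for $(B,O)$, take $\theta_1=(B,O)$, $r=p_2\in B\setminus O$, $\theta_2=(\{r\},\{r\})$, and $p_1\in B\setminus\{r\}$. If (A2) fails for $B_1$ and $B_2$, take $r\in B_1\cap B_2$, $p_1\in B_1\setminus B_2$, and $p_2\in B_2\setminus B_1$.

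For $j=1,2$, introduce uncontrollable events $h_j,v_j,e_j$ and $a_{j,t}$, $t\in T$, of type $\theta_j$. Introduce also uncontrollable events $h_j',v_j',e_j'$ and controllable events $c_{j,t}$, $t\in T$, of type $(\{p_j\},\{p_j\})$. Let $D_j$ be a trim generator for
\[
 (h_jh_j')^*\,(v_jv_j')^*\,e_je_j'\,\{c_{j,t}\,a_{j,t}\mid t\in T\}.
\]
Let $R$ generate the prefixes of the words
\[
 (h_1h_2)^x\,h_2^{\xi}\,(v_1v_2)^y\,v_2^{\eta}\,e_1e_2\,a_{1,t}\,a_{2,t'},
\]
where $x,y\ge0$, $(\xi,\eta)\in\{(0,0),(1,0),(0,1)\}$ and $t,t'\in T$. Let it mark exactly the complete words of this form with $(t,t')\in C_{\xi\eta}$. Both languages are regular. Assign $R$ to $r$ and $D_j$ to $p_j$, and define $G_i$ and $K_i$ as in Lemma~\ref{lem:enc}. Put $A=\emptyset$.

The supervisor of $p_j$ observes only events of $D_j$, and it observes all the primed ones. For a tuple $S$, let $T_j(x,y)$ be the set of $t$ such that $S_{p_j}$ enables $c_{j,t}$ after $D_j$ has executed $(h_jh_j')^x(v_jv_j')^ye_je_j'$. We claim that $S$ is a solution if and only if all these sets are nonempty and
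\begin{equation}\label{eq:tile}
 T_1(x,y)\times T_2(x+\xi,y+\eta)\subseteq C_{\xi\eta}
\end{equation}
for all $x,y$ and all three pairs $(\xi,\eta)$.

Suppose that $S$ is a solution. For each $x,y,\xi,\eta$, uncontrollable events lead to the point where $D_1$ and $D_2$ wait for their controllable events, with coordinates $(x,y)$ and $(x+\xi,y+\eta)$. Both sets must be nonempty, since otherwise $K$ cannot be reached. Every pair of enabled events leads to a word with no proper continuation, and this word belongs to $K$ only if $(t,t')\in C_{\xi\eta}$. This proves~\eqref{eq:tile}. Conversely, if all the sets are nonempty, every word of $L(S/G)$ can be continued in $L(S/G)$ until $R$, $D_1$ and $D_2$ have terminated. By~\eqref{eq:tile}, the resulting word belongs to $K$. The claim follows.

For a solution, condition~\eqref{eq:tile} with $\xi=\eta=0$ forces $T_1(x,y)=T_2(x,y)=\{\tau(x,y)\}$ for some map $\tau$. The other two cases say that $\tau$ is a tiling. Thus a domino system without a tiling gives an instance without a solution. A periodic tiling gives a finite-state solution, in which each of the two supervisors counts its events $h_j'$ and $v_j'$ modulo the periods. The proposition now follows from~\cite{GK72}. \qed

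\end{document}
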